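# Curvature and Arithmetic in the Information Bottleneck of a Parametric Family

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information bottleneck is a graded version of the minimal sufficient statistic. We solve it asymptotically in the setting where sufficient statistics are defined, that of $m$ i.i.d. observations from a parametric family. For a tradeoff parameter $\beta=m^{b+o(1)}$ with $b>0$, we determine the optimal value up to an additive $o(1)$ and give an encoder that attains it. The result covers regular analytic families of densities. It also covers all regular models on a finite alphabet whose probabilities are rational functions over $\mathbb{Q}$, apart from finitely many exponents $b$. The solution has two kinds of phase transition. At explicit values of $\beta$, set by Efron's statistical curvature and its higher-order analogues, new real coordinates enter the representation. On finite alphabets there are also arithmetic transitions, after which certain integer combinations of the counts must be kept exactly. The last of these is the sharp threshold at which the bottleneck becomes the minimal sufficient statistic.

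## 1 Introduction

A sufficient statistic keeps everything that a sample says about a parameter. Since short sufficient statistics rarely exist, Fisher (1925) proposed keeping the maximum likelihood estimate, and recovering what it misses from higher derivatives of the likelihood. The Information Bottleneck (IB) of Tishby, Pereira and Bialek (1999) makes approximate sufficiency an optimization problem. A representation $T$ of the data $X$ pays for $I(X;T)$, and is rewarded, with weight $\beta$, for its information about the parameter $Y$.

Shamir, Sabato and Tishby (2010) showed that the lossless end of this tradeoff is the minimal sufficient statistic. They described the solutions at finite $\beta$ as a hierarchy of approximate minimal sufficient statistics. This leaves three questions: (i) What are the statistics in the hierarchy? (ii) What does each one cost, and how much does it lose? (iii) At what $\beta$ is the minimal sufficient statistic reached? Explicit IB solutions are known for few distributions, most notably Gaussian ones (Chechik, Globerson, Tishby and Weiss, 2005), and the general problem is NP-hard (Bruno and Vaccaro, 2026).

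The closest earlier result is due to Hayashi and Tan (2018). They showed that a sample from a $d$-parameter family can be stored in $(\frac d2+o(1))\log m$ nats if the reconstruction error is only required to vanish, and that this is optimal. Clarke and Barron (1994) computed $I(X;Y)$ up to $o(1)$. Efron (1975) and Amari (1982) expressed the Fisher information lost by efficient estimators in terms of curvature. Michel (1978) and Suzuki (1978) proved that adding likelihood derivatives gives sufficiency to higher orders. These works do not optimize over all representations at a prescribed, polynomially small, loss.

In this paper we answer the three questions for large samples. The optimal representation has an exact part and a noisy part. The exact part is a list of integer combinations of the counts, chosen by a finite-dimensional minimization. The noisy part is a Gaussian channel applied to what remains of the likelihood derivatives. For continuous data only the noisy part is present. For discrete data, such as the word counts of a document, the two parts compete, and deciding between them is a problem in Diophantine approximation.

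Sec. 2 fixes the setting, and Sec. 3 presents the solution. Sec. 4 treats the threshold for minimal sufficiency. The proofs are collected in Sec. 5, and Sec. 6 discusses their scope.

## 2 The Bottleneck of a Parametric Family

The parameter $Y$ has a positive Lipschitz density $\pi$ on a compact convex set $\mathcal Y\subset\mathbb R^d$ with nonempty interior. Given $Y=y$, the sample $X=(X_1,\dots,X_m)$ is i.i.d. from $p(x|y)>0$. We write $\mathbb E_y$ for expectation given $Y=y$. Logarithms are natural, and $c,C$ denote positive constants independent of $m$. We assume throughout that

$$\mathrm{D_{KL}}[p(\cdot|y)\,\|\,p(\cdot|y')]\ge c|y-y'|^2 ,$$

which amounts to identifiability and a nonsingular Fisher information $\mathcal I(y)$.

A representation is any random mapping $T$ of $X$. Its *rate* is $I(X;T)$, and its *loss* is $I(X;Y|T)=I(X;Y)-I(T;Y)$. We study

$$F_m(\beta)=\inf_T\ \big\{I(X;T)+\beta\, I(X;Y|T)\big\}. \tag{1}$$

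This is the optimal value of the usual IB Lagrangian, shifted by the constant $\beta I(X;Y)$.

Fix $y_0\in\mathcal Y$, and let $\ell_x(y)=\log p(x|y)-\log p(x|y_0)$. Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on a fixed complex $\varepsilon$-neighborhood of $\mathcal Y$ that are real at real points and vanish at $y_0$. We assume that $\ell_x\in\mathcal H$ for all $x$, and consider two types of family.

* **Continuous.** $\mathcal X$ is an open convex subset of $\mathbb R^{d'}$, and $p(\cdot|y_0)$ is a continuous density. The map $x\mapsto\ell_x\in\mathcal H$ is locally Lipschitz, and $\sup_y\mathbb E_y\|\ell_{X_1}\|^3<\infty$. We set $s(x)=\ell_x$, and $f_a=a$ for $a\in\mathcal H$.
* **Discrete.** $\mathcal X$ is finite. We let $s(x)\in\mathbb R^{\mathcal X}$ be the indicator vector of $x$, and set $f_a=\sum_xa_x\ell_x$ for $a\in\mathbb R^{\mathcal X}$.

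In both cases we put $N=\sum_i s(X_i)$, so that $f_N$ is the log-likelihood of the sample. We let $V$ be the closed linear span of the differences $s(x)-s(x')$. For a discrete family, $N$ is the vector of counts and $V$ is the space of vectors summing to zero.

A discrete family is *rational* if each $p(x|y)$ is a rational function of $y$ with rational coefficients. Identifiable mixture, latent class and hidden Markov models are examples, on parameter sets that satisfy the assumptions above.

## 3 Large Sample Analysis

### 3.1 The Exact Part

We first decide what to keep exactly in a discrete family. Let $J_j(y)a=(\nabla f_a(y),\dots,\nabla^jf_a(y))$. For a linear subspace $U\subseteq V$ and $b>0$, define

$$h_U(j)=\max_{y\in\mathcal Y}\ \dim J_j(y)U,\qquad \Phi_b(U)=\dim(V/U)+\int_0^b h_U(\lceil \tau\rceil)\,d\tau . \tag{2}$$

In units of $\frac12\log m$, the first term of $\Phi_b$ is the price of storing $N$ modulo $U$ exactly. The second is the price of storing the remaining derivatives of the likelihood accurately enough for a loss of $m^{-b}$.

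We call $b$ *critical* if $\Phi_b$ has more than one minimizer. Otherwise we denote the minimizer by $U_b$. The family is *tame* if every $U_b$ is spanned by integer vectors. Let $U_\infty=\{a\in V: f_a=0\}$.

**Theorem 1.** *A discrete family has finitely many critical exponents, and they are rational numbers in $[1,|\mathcal X|-1]$. The subspace $U_b$ is constant between consecutive critical exponents, and it decreases from $V$ to $U_\infty$ as $b$ grows. Every rational family is tame.*

For a tame family we define

$$M_b=N \bmod U_b .$$

This is a list of $\dim(V/U_b)$ integer combinations of the counts. For a continuous family we declare no exponent critical and set $U_b=V$, so that $M_b$ is constant.

### 3.2 The Noisy Part and the Solution

Fix $b$ and $y$, and use linear coordinates on the parameter space in which $\mathcal I(y)$ is the identity. Under $p(\cdot|y)$, regress the random tensor $\nabla^j\ell_{X_1}(y)$ affinely on $s(X_1)\bmod U_b$ and on the derivatives of orders $1,\dots,j-1$. Let $R_j$ be the residual. The *curvature of order $j$* is the operator

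$$\mathsf C_j(y)=\mathrm{Cov}_y(R_j)/j!\,.$$

If $U_b=V$, then $\mathsf C_1$ is the identity. If also $d=1$, then $\mathsf C_2=\gamma^2/2$, where $\gamma$ is Efron's statistical curvature. Finally, let

$$\psi(t)=\begin{cases}t/2 & 0\le t\le1\\ (1+\log t)/2 & t>1.\end{cases}$$

**Theorem 2.** *Consider a continuous family or a tame discrete family. Let $\beta=m^{b+o(1)}$, where $b>0$ is not critical, and let $k=\lfloor b\rfloor+1$. Then*

$$F_m(\beta)=I(X;Y)+H(M_b|Y)+\sum_{j=1}^{k}\mathbb E\,\mathrm{tr}\,\psi\big(\beta m^{1-j}\,\mathsf C_j(Y)\big)+o(1). \tag{3}$$

No optimization over encoders remains in Eq. (3). The first term is the Clarke–Barron information. The second is the entropy of a lattice random walk, so it equals $\frac12\dim(V/U_b)\log m+O(1)$. The third is a reverse water-filling over the curvatures.

The theorem also determines the rate and the loss separately. Call a sequence of representations *optimal* if it attains Eq. (1) up to $o(1)$.

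**Theorem 3.** *Under the conditions of Thm. 2, let $t_i(y)$ range over the eigenvalues of the operators $\beta m^{1-j}\mathsf C_j(y)$, $j\le k$. Every optimal sequence satisfies*

$$I(X;T)=I(X;Y)+H(M_b|Y)+\tfrac12\,\mathbb E\sum_i\log^+t_i(Y)+o(1),$$

$$\beta\,I(X;Y|T)=\tfrac12\,\mathbb E\sum_i\min\{1,t_i(Y)\}+o(1).$$

Thus an eigenvalue $\kappa$ of $\mathsf C_j$ starts to contribute to the rate at $\beta=m^{j-1}/\kappa$. For example, the Cauchy location family has $\gamma^2=5/2$. Up to $\beta=4m/5$, a noisy estimate of the location is optimal. From that point on, the encoder also sends a noisy version of the observed information.

## 4 The Threshold for Minimal Sufficiency

In a discrete family, two samples have proportional likelihoods exactly when their counts differ by an element of $U_\infty$. The minimal sufficient statistic is therefore $M_\infty=N\bmod U_\infty$. Let $b^*$ be the largest critical exponent.

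**Theorem 4.** *For a tame discrete family the following hold.*

1. *If $b$ is not critical, every sequence of representations with loss at most $m^{-b+o(1)}$ satisfies $H(M_b|T)\to0$.*
2. *If $b>b^*$, every optimal sequence for $\beta=m^{b+o(1)}$ satisfies $H(M_\infty|T)+I(X;T|M_\infty)\to0$.*
3. *If $b<b^*$, then for large $m$ some representation has loss at most $m^{-b}$ and rate at most $H(M_\infty)-c\log m$.*

The first statement places no restriction on the rate. Any summary that is accurate enough must contain the integers $M_b$, however it was constructed.

For $d=1$ the threshold has a closed form. Let $r=\dim(V/U_\infty)$. Minimizers of $\Phi_b$ contain $U_\infty$. If $\dim(U/U_\infty)=e$, then $h_U(j)=\min\{j,e\}$, because independent analytic functions have a nonzero Wronskian. Hence

$$\Phi_b(U)=r-e+\sum_{j\le e}(b+1-j)_+ .$$

This is concave in $e$, so only $U_\infty$ and $V$ compete. There is a single critical exponent,

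$$b^*=\min_{1\le n\le r}\Big(\frac rn+\frac{n-1}2\Big)=\sqrt{2r}+O(1).$$

The Bernoulli family has $b^*=1$. Fisher's linkage model $\frac14(2+y,1-y,1-y,y)$ has $b^*=3/2$.

For a bag-of-words example, suppose that a document mixes two topics in proportion $y$, and that the words have distinct likelihood ratios between the topics. Then $U_\infty=0$ and the family is tame. The word counts can be compressed when the permitted loss is $m^{-b}$ with $b<b^*\approx\sqrt{2|\mathcal X|}$. When $b>b^*$, every count must be kept.

## 5 Proofs

### 5.1 Proof of Thm. 1

Combining submodularity with field automorphisms is an idea of Aka, Breuillard, Rosenzweig and de Saxcé (2018).

Let $D=\dim V$. By analyticity, $\dim J_j(y)U=h_U(j)$ for almost every $y$. Choosing $y$ generic for four subspaces at once gives

$$\Phi_b(U+W)+\Phi_b(U\cap W)\le\Phi_b(U)+\Phi_b(W). \tag{4}$$

Hence the minimizers are closed under sums and intersections.

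Since $h_V(j)-h_U(j)\le\dim(V/U)$, the only minimizer for $b<1$ is $V$. If $U\not\subseteq U_\infty$, then $h_U(1)\ge1$ and so $\Phi_b(U)\ge b$. Therefore the only minimizer for $b>D$ is $U_\infty$.

At a critical $b$ there are minimizers $U\subsetneq W$, and so

$$\int_0^b (h_W-h_U)(\lceil\tau\rceil)\,d\tau=\dim(W/U)>0 .$$

The integrand is a nonnegative integer. It is nondecreasing, because $J_{j+1}W/J_{j+1}U$ maps onto $J_jW/J_jU$. The equation thus has at most one solution, which is rational. On a bounded range of $b$ only finitely many functions $b\mapsto\Phi_b(U)$ occur. So there are finitely many critical exponents, and $U_b$ is locally constant away from them.

Let $b<b'$ be noncritical, with minimizers $U$ and $U'$. The function $\Phi_{b'}-\Phi_b$ is nondecreasing under inclusion. Together with Eq. (4), this gives

$$\Phi_{b'}(U\cap U')-\Phi_{b'}(U')\le\Phi_b(U\cap U')-\Phi_b(U')\le\Phi_b(U)-\Phi_b(U+U')\le0 .$$

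By uniqueness, $U'\subseteq U$.

Now let the family be rational. Eq. (2) and Eq. (4) extend to complex subspaces. The matrices $J_j(y)$ have entries in $\mathbb Q(y)$, so $\Phi_b$ is invariant under every field automorphism of $\mathbb C$. The smallest complex minimizer is therefore fixed by all of them. The entries of its reduced echelon basis are then fixed too, so they are rational. Its real points minimize $\Phi_b$ among real subspaces, and hence form $U_b$. ∎

### 5.2 Proof of Thm. 2

We first show that the loss is locally a quadratic form (Lemma 1). We then show that, at the resolution of this form, the count lattice is very fine along $U_b$ and very coarse across it (Lemma 3). This lets us treat the fine directions as Gaussian (Lemma 4) and prove matching bounds. The last step follows the pattern of rate-distortion theory for locally quadratic distortions (Linder and Zamir, 1999).

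Write $U=U_b$, $M=M_b$, $\sigma=\beta^{-1/2}$ and $\lambda=(\log m)^{2d+4}$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log m$. A quantity is *small* if it is $O(m^{-c})$ for some $c>0$. In particular, $\sigma$ and $m^{-k/2}/\sigma$ are small. All estimates are uniform over the points and samples to which they apply.

Let $\Psi(y)=\sum_{j\le k}\mathrm{tr}\,\psi(\beta m^{1-j}\mathsf C_j(y))$. Both $\Psi(y)$ and $H(M|Y=y)$ lie in $[0,C\log m]$.

Let $\Pi_X$ and $\Pi_T$ be the posteriors of $Y$. The Markov relation $T-X-Y$ gives

$$I(X;T)=I(X;Y)+I(X;T|Y)-I(X;Y|T),\qquad I(X;Y|T)=\mathbb E\,\mathrm{D_{KL}}[\Pi_X\|\Pi_T]. \tag{5}$$

Replacing $\Pi_T$ by any other distribution determined by $T$ can only increase the last expectation.

Let $\bar s_y=\mathbb E_ys(X_1)$, so that $\mathbb E_y\|N-m\bar s_y\|^2\le Cm$. Cauchy's estimates give $|\nabla^jf_a|\le C_j\|a\|$ on $\mathcal Y$. It follows that

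$$f_N(y')-f_N(y)\le-cm|y'-y|^2+C\|N-m\bar s_y\|\,|y'-y|. \tag{6}$$

For $|g|\le C(1+\|s\|^2)$ and $y_\tau=y+\tau(y'-y)$, Fubini's theorem gives

$$\mathbb E_{y'}g-\mathbb E_yg=\int_0^1\mathbb E_{y_\tau}[g\,\nabla\ell_{X_1}(y_\tau)]\cdot(y'-y)\,d\tau. \tag{7}$$

Thus the first and second moments of $s$ are Lipschitz in $y$, and the usual identities $\nabla f_{\bar s_y}(y)=0$ and $\nabla^2f_{\bar s_y}(y)=-\mathcal I(y)$ hold.

#### Coordinates

At a generic point, choose nested sets of partial derivatives which, for each $j\le k$, form a basis on $U$ of the derivatives of orders $1,\dots,j$. There are $n=h_U(k)$ of them in all. Let $\xi_y(a)$ list these derivatives of $f_a$ at $y$, together with coordinates of $a \bmod U$. The linear map $\xi_y$ on $V$ is onto for generic $y$. We can therefore fix pairs $x_l,x_l'$ such that the analytic function

$$\delta(y)=\det\big(\xi_y(s(x_l)-s(x_l'))\big)_l$$

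is not identically zero.

The sublevel sets of a nonzero analytic function have polynomially small measure. Fix $C_0$ so that $\{|\delta|<2\lambda^{-C_0}\}$ has measure $O(1/\lambda)$. Call $y\in\mathcal Y$ *good* if $|\delta(y)|\ge\lambda^{-C_0}$ and its distance from the boundary is at least $1/\lambda$.

Let $y$ be good. For each unit vector $\omega$ there is an $l$ with

$$|\omega\cdot\xi_y(s(x_l)-s(x_l'))|\ge c|\delta(y)|=\tilde\Omega(1). \tag{8}$$

In the continuous case this persists on balls of radius $\tilde\Omega(1)$ around $x_l$ and $x'_l$. So in both cases the covariance of $\xi_y(s(X_1)-\bar s_y)$ has least eigenvalue $\tilde\Omega(1)$.

The chosen derivatives have the maximal rank on $U$, so the regressions of Sec. 3.2 can be computed from the coordinates of $\xi_y$. Taking Schur complements, $\mathsf C_j(y)$ has rank $h_U(j)-h_U(j-1)$, where $h_U(0)=0$, and its nonzero eigenvalues are $\tilde\Omega(1)$. Within distance $\tilde O(m^{-1/2})$ of $y$, it has constant rank and is $\tilde O(1)$-Lipschitz. Since $t\psi'(t)\le\frac12$, the change in $\Psi$ over such a distance is small.

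Let $\zeta_1,\dots,\zeta_n$ be the principal components of $R_1,\dots,R_k$, in this order, normalized to unit variance. Let $o_i$ be the order of $\zeta_i$, and let $\kappa_i$ be its eigenvalue in $\mathsf C_{o_i}$. Each $\zeta_i$ is a linear functional on $V$, evaluated at $s(X_1)-\bar s_y$. It combines coordinates modulo $U$ and derivatives of order at most $o_i$, with coefficients $\tilde O(1)$. Set

$$Z_i=\frac{\zeta_i(N-m\bar s_y)}{\sqrt m},\qquad S=\mathrm{diag}\big(m^{(1-o_i)/2}\big),\qquad t_i=\beta m^{1-o_i}\kappa_i .$$

A sample is *typical at $y$* if $\|N-m\bar s_y\|\le\lambda^6\sqrt m$. A typical sample $\mathbf x$ is *close* to a distribution $Q$ on $\mathcal Y$ if $\beta\,\mathrm{D_{KL}}[\Pi_{\mathbf x}\|Q]\le\lambda$. We also use the notation

$$\mathcal E_K(v)=\tfrac12\sum_it_i(Kv)_i^2,\qquad \|a\|_y^2=\frac{\|a\|^2}m+\beta\sum_{j=1}^km^{-j}|\nabla^jf_a(y)|^2 .$$

**Lemma 1.** *Let $y$ be good. Each typical sample $\mathbf x$ has an associated matrix $K_{\mathbf x}$ with the following properties. The entries of $K_{\mathbf x}-\mathrm{Id}$ are small, and entry $(i,l)$ vanishes unless $o_l>o_i$. The forms $\mathcal E_{K_{\mathbf x}}(v)$ and $\beta|Sv|^2$ agree up to factors $\tilde O(1)$. Moreover:*

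*(a) There are distributions $Q_{M,z}$, depending only on $y$, $M$ and $z$, with $\mathrm{D_{KL}}[\Pi_{\mathbf x}\|Q_{M,z}]=O(m)$ for all $z$. If $\mathcal E_{K_{\mathbf x}}(z-Z)=\tilde O(1)$, then*
$$\beta\,\mathrm{D_{KL}}[\Pi_{\mathbf x}\|Q_{M,z}]\le\mathcal E_{K_{\mathbf x}}(z-Z)+\text{small}.$$

*(b) If $\mathbf x_0$ is close to $Q$, there is a point $z_Q$ such that every $\mathbf x$ close to $Q$ with the same value of $M$ satisfies*
$$\beta\,\mathrm{D_{KL}}[\Pi_{\mathbf x}\|Q]\ge\mathcal E_{K_{\mathbf x_0}}(Z-z_Q)-\text{small}.$$

*(c) If two samples are close to the same $Q$, then $\|N-N'\|_y=\tilde O(1)$.*

*Proof.* **A local exponential family.** Let $a_i=\mathbb E_y[\zeta_i\cdot(s(X_1)-\bar s_y)]$. These vectors are bounded, and $\zeta_l(a_i)=\mathbf 1_{i=l}$. Since a residual is uncorrelated with its regressors, $a_i\in U$ and the derivatives of $f_{a_i}$ of orders $1,\dots,o_i-1$ vanish at $y$. Decompose

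$$N=N_0+\sqrt m\sum_iZ_ia_i+\rho ,$$

where $N_0$ is the affine regression of $N$ on $M$ under $p(\cdot|y)$. Then $\rho\in U$ and all $\zeta_i(\rho)$ vanish, so $J_k(y)\rho=0$. For typical samples, $N_0-m\bar s_y$ and $\rho$ are $\tilde O(\sqrt m)$, and $|Z|\le r_m$ for some $r_m=\tilde O(1)$.

Use the coordinate $u$ defined by $y'=y+(m\mathcal I(y))^{-1/2}u$. Let $\mathcal W$ be the ball $|u|\le(\log m)^{C_1}$, with $C_1$ sufficiently large. Define $w_i(u)=m^{o_i/2}(f_{a_i}(y')-f_{a_i}(y))$ on $\mathcal W$, and $w_i=0$ elsewhere. By Taylor's theorem, on $\mathcal W$,

$$w_i=q_i+\tilde O(m^{-1/2}),\qquad q_i(u)=\sqrt{\kappa_i/o_i!}\ \langle v_i,u^{\otimes o_i}\rangle ,$$

where the $v_i$ are the orthonormal eigentensors of the curvatures.

For fixed $M$, let $P_z$ have density proportional to $\pi\exp(f_{N_0}+Sz\cdot w)$ on $\mathcal W$. Let $\mathsf m(z)$ and $\Gamma(z)$ be the mean and covariance of $w$ under $P_z$. The Jacobian of $\mathsf m$ is $\Gamma(z)S$.

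By Eq. (6), $f_N(y')-f_N(y)\le-c|u|^2$ outside $\mathcal W$. The same difference is at least $-C$ for $|u|\le\lambda^{-6}$. So the posterior mass outside $\mathcal W$ is smaller than every power of $1/m$. Since $J_k(y)\rho=0$, on $\mathcal W$ we have

$$\log(\Pi_{\mathbf x}/P_Z)=\tilde O(m^{-k/2}). \tag{9}$$

For $|z|\le r_m$, the log-density of $P_z$ is $-\frac12|u-u_z|^2+\text{const}+\tilde O(m^{-1/2})$. Here $|u_z|\le C(\lambda^6+r_m)$, so the center $u_z$ lies well inside $\mathcal W$. Hence $\Gamma(z)$ differs by $\tilde O(m^{-1/2})$ from the covariance of $q$ under $\mathcal N(u_z,\mathrm{Id})$.

**Diagonalizing the covariance.** We claim that the span of $1,q_1,\dots,q_n$ is closed under differentiation. This is the classical prolongation property of fundamental forms (Griffiths and Harris, 1979), and we include its proof.

The $q_i$ of order $j$ span the degree $j$ Taylor terms of those $f_a$ with $a\in U$ and $J_{j-1}(y)a=0$. Take such an $a$, with $j\ge2$, and a direction $v$. The rank of $J_{j-1}$ on $U$ is constant near $y$. So there is a smooth curve $a(\tau)\in U$ with $a(0)=a$ and $J_{j-1}(y+\tau v)a(\tau)=0$. Differentiating at $0$ gives

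$$\nabla^lf_{\dot a}(y)=-\nabla^{l+1}f_a(y)[v],\qquad 1\le l<j.$$

Thus $J_{j-2}(y)\dot a=0$, and the degree $j-1$ term of $-f_{\dot a}$ is the derivative along $v$ of the degree $j$ term of $f_a$. The claim follows.

Let $q_i^\circ(u)=(e^{-\Delta/2}q_i)(u-u_z)$, where $\Delta$ is the Laplacian. These are Hermite polynomials, and their covariance under $\mathcal N(u_z,\mathrm{Id})$ is $\mathrm{diag}(\kappa_i)$. The difference $q_i^\circ-q_i$ is a combination of derivatives of $q_i$. By the claim, $q=Aq^\circ+\text{const}$, where $(A-\mathrm{Id})_{li}=0$ unless $o_l>o_i$.

The entries $A_{li}=\mathrm{Cov}(q_l,q_i^\circ)/\kappa_i$ are $\tilde O(1)$, and hence so are those of $A^{-1}$. Therefore $\Gamma(z)$ and its inverse are $\tilde O(1)$. With $K=S^{-1}A^\top S$, we obtain

$$\tfrac\beta2\,(Sv)^\top\Gamma(z)Sv=(1+\text{small})\,\mathcal E_K(v). \tag{10}$$

Let $K_{\mathbf x}$ be this matrix at $z=Z$. Its off-diagonal entries are $A_{li}m^{(o_i-o_l)/2}$, which are small.

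**Part (a).** Let $Q_{M,z}=(1-\epsilon)P_z+\epsilon\pi$, with $\epsilon=1/(m\beta)$. Then $\log(\Pi_{\mathbf x}/Q_{M,z})\le Cm$ everywhere. This proves the first claim, and shows that the complement of $\mathcal W$ contributes negligibly.

Under the hypothesis of the second claim, $S(z-Z)=\tilde O(\sigma)$. By Eq. (9), on $\mathcal W$,

$$\log(P_z/\Pi_{\mathbf x})=S(z-Z)\cdot w+\text{const}+\tilde O(m^{-k/2}).$$

If a log-density ratio has oscillation $\tilde O(\sigma)$, then the divergence is half its variance plus $\tilde O(\sigma^3)$. Eq. (10) completes the argument.

**Part (b).** Let $z_0=Z(\mathbf x_0)$ and $\Gamma_0=\Gamma(z_0)$. By Pinsker's inequality and Eq. (9), both $\mathsf m(Z)$ and $\mathsf m(z_0)$ are within $\tilde O(\sigma)$ of $\mathbb E_Qw$. Integrating the Jacobian along the segment from $z_0$ to $Z$ gives $S(Z-z_0)=\tilde O(\sigma)$. It follows that $\Gamma=\Gamma_0+\tilde O(\sigma)$ on this segment.

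Define $z_Q$ by $\Gamma_0S(z_0-z_Q)=\mathsf m(z_0)-\mathbb E_Qw$, and put $v=S(Z-z_Q)=\tilde O(\sigma)$. Then

$$\mathbb E_{\Pi_{\mathbf x}}w-\mathbb E_Qw=\Gamma_0v+\sigma\cdot\text{small}.$$

The function $g=v\cdot(w-\mathbb E_{\Pi_{\mathbf x}}w)$ is uniformly $\tilde O(\sigma)$. The Donsker–Varadhan inequality, applied to $\log(1+g)$, gives

$$\mathrm{D_{KL}}[\Pi_{\mathbf x}\|Q]\ge\mathbb E_{\Pi_{\mathbf x}}\log(1+g)-\mathbb E_Qg\ge-\tfrac12v^\top\Gamma_0v+v^\top\Gamma_0v-\sigma^2\cdot\text{small}.$$

Now apply Eq. (10).

**Part (c).** By Pinsker's inequality, the two posteriors are within $\tilde O(\sigma)$ in total variation. The first has density at least $c$ on the unit ball around its center $u_Z$. By Markov's inequality, their log-ratio is $\tilde O(\sigma)$ on half of this ball.

Up to $\tilde O(m^{-k/2})$, the log-ratio is a constant plus the degree $k$ Taylor polynomial of $f_{N'-N}$ at $y$. A polynomial of fixed degree that is bounded by $\epsilon$ on half of a ball is bounded by $C\epsilon$ on the whole ball (Brudnyi and Ganzburg, 1973). Since $u_Z=\tilde O(1)$, all its coefficients in $u$ are $\tilde O(\sigma)$. That is, $m^{-j/2}|\nabla^jf_{N'-N}(y)|=\tilde O(\sigma)$ for $j\le k$. Typicality bounds the remaining term of $\|N-N'\|_y$. ∎

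#### The count lattice

We use quantitative nondivergence in the following form. A subgroup of $\mathbb Z^r$ is *primitive* if it contains every integer point of its real span. Its covolume is taken within that span.

**Lemma 2** (Kleinbock and Margulis, 1998). *Let $\mathcal F$ be a finite-dimensional space of real-analytic functions on a connected open subset of $\mathbb R^d$, and let $r\ge1$. Every point of this set has a ball $B$ around it, and constants $C,\alpha>0$, with the following property.*

*Let $G(y)$ be a positive definite $r\times r$ Gram matrix with entries in $\mathcal F$. Suppose that for every nonzero primitive subgroup of $\mathbb Z^r$, the supremum over $B$ of its covolume is at least $1$. Then for all $\epsilon>0$, the set of $y\in B$ at which some nonzero integer vector has length less than $\epsilon$ has measure at most $C\epsilon^\alpha$.*

This is their Theorem 5.2, applied to $G^{1/2}$. Its hypothesis that the covolumes are uniformly $(C,\alpha)$-good follows from their Proposition 3.4, because the squared covolumes lie in a fixed finite-dimensional space of analytic functions.

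The next lemma is in the spirit of Breuillard and de Saxcé (2024).

**Lemma 3.** *For a tame discrete family, let $\Lambda=V\cap\mathbb Z^{\mathcal X}$ and $\Lambda_U=\Lambda\cap U$. There is a $c>0$ such that the following hold for all $y$ outside a set of small measure.*

*(a) Every $a\in\Lambda\setminus U$ has $\|a\|_y\ge m^c$.*

*(b) $\Lambda_U$ has a fundamental domain in $U$ on which $\|\cdot\|_y\le m^{-c}$.*

*Proof.* Let $e(W)=\Phi_b(W)-\dim V$. This function takes finitely many values, and $U$ is its only minimizer. So for some $\eta>0$, we have $e(W)\ge e(U)+\eta$ for all $W\ne U$.

Write $\mathrm{vol}_y(L)$ for the covolume of a subgroup $L\subseteq\Lambda$ in the norm $\|\cdot\|_y$, with $\mathrm{vol}_y(0)=1$. This norm is the Euclidean length of a list of weighted linear functionals. Coordinates have weight $m^{-1/2}$, and derivatives of order $j$ have weight $m^{-1/2}(\beta m^{1-j})^{1/2}$. By the Cauchy–Binet formula, $\mathrm{vol}_y(L)^2$ is a sum of squared minors.

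Let $L$ span $W$. A minor that uses derivatives of orders $j_1,j_2,\dots$ has weight $m^{\theta/2+o(1)}$, where

$$\theta=\sum_l(b+1-j_l)-\dim W=\int_0^b\#\{l:j_l\le\lceil\tau\rceil\}\,d\tau-\dim W .$$

A nonzero minor has at most $h_W(j)$ derivative rows of order at most $j$, so $\theta\le e(W)$. Choosing derivative rows greedily by order, and completing them with coordinate rows, gives a minor with $\theta=e(W)$ that is not identically zero.

Fix a ball $B$, and let $v(y)=\mathrm{vol}_y(\Lambda_U)$. By tameness $\Lambda_U$ spans $U$, so $\sup_Bv\le m^{e(U)/2+o(1)}$.

The subspaces that strictly contain $U$, or are strictly contained in it, form a compact set. For each such $W$, the unweighted greedy minor on an orthonormal basis is nonzero at some point of $B$. It stays bounded away from zero there for all nearby subspaces. Integer subgroups have Euclidean covolume at least $1$. A finite subcover therefore gives

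$$\sup_B\mathrm{vol}_y(L)\ge m^{\eta/2-o(1)}\,\sup_Bv, \tag{11}$$

uniformly over primitive $L$ with $L\subsetneq\Lambda_U$ or $L\supsetneq\Lambda_U$.

Consider the quotient $\Lambda/\Lambda_U$ with the quotient norm, and the dual of $\Lambda_U$ with the dual norm. We ignore either lattice if it has rank zero. In both, the covolumes of nonzero primitive subgroups are the numbers $\mathrm{vol}_y(L)/v(y)$, with $L$ as in Eq. (11).

Their Gram matrices are a Schur complement and an inverse, each with denominator $v^2$. Multiply them by $\chi=v^2/\sup_Bv^2$. This does not increase lengths on $B$. It also puts the entries in a finite-dimensional space of analytic functions that does not depend on $m$ or $B$. The squared covolume of a subgroup of rank $l$ becomes

$$\chi^{l-1}\,\mathrm{vol}_y(L)^2/\sup\nolimits_Bv^2.$$

On fixed finite-dimensional spaces of analytic functions, compactness gives $\sup_B|g_1g_2|\ge c\sup_B|g_1|\sup_B|g_2|$. By Eq. (11), every modified covolume therefore has supremum at least $m^{\eta/2-o(1)}$ on $B$.

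Let $\eta'=\eta/(6\dim V)$. Scale lengths by $m^{-2\eta'}$, and apply Lemma 2 with $\epsilon=m^{-\eta'}$ on finitely many balls covering $\mathcal Y$. Outside a set of small measure, neither the quotient nor the dual has a nonzero vector shorter than $m^{\eta'}$.

For the quotient, this is (a). For the dual we use Mahler's transference theorem: the last successive minimum of a lattice, times the first of its dual, is bounded in terms of the rank (Cassels, 1959). So $\Lambda_U$ has $\dim U$ independent vectors of length $O(m^{-\eta'})$, and its Voronoi cell gives (b). ∎

Call $y$ *very good* if it is good and, in the discrete case, satisfies the conclusions of Lemma 3. The parameter $Y$ is very good with probability $1-O(1/\lambda)$.

**Lemma 4.** *Let $y$ be very good. Given $Y=y$, the sample can be coupled with a vector $Z^*\sim\mathcal N(0,\mathrm{Id})$, independent of $M$, so that $\beta|S(Z-Z^*)|^2$ is small except with small probability.*

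*Proof.* It suffices to find a perturbation $Z'$ of $Z$ that obeys this bound, such that $(M,Z')$ is within small total variation of $\mathrm{Law}(M)\otimes\mathcal N(0,\mathrm{Id})$. A maximal coupling given $M$ then produces $Z^*$.

*Discrete case.* Let $a$ be uniform on the domain of Lemma 3(b), and compute $Z'$ from $N+a$. Since $a\in U$, we have $\zeta_i(a)=\tilde O(\sigma m^{o_i/2}\|a\|_y)$. So $\beta|S(Z-Z')|^2$ is small.

Within distance $2\sqrt m\log m$ of the mean, Stirling's formula gives the multinomial probabilities up to a factor $1+\text{small}$. They are proportional to the Gaussian density with the same mean and covariance. A shift by $a$ changes that density by another such factor, because $\|a\|\le m^{1/2-c}$.

The vector $N+a$ lies in a discrete union of translates of $U$. Let $\mathbb G$ be the law on this union with density proportional to the Gaussian one. Both $\mathbb G$ and the law of $N+a$ have small mass beyond distance $\sqrt m\log m$ from the mean. Hence they are within small total variation.

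Given the translate, $\mathbb G$ is the conditional law of the Gaussian vector. The $\zeta_i$ are orthonormal and uncorrelated with the coordinates modulo $U$. So under $\mathbb G$, the vector $Z'$ is standard normal on every translate.

*Continuous case.* Here $M$ is constant. Let $Z'=Z+m^{-k}G$, with $G$ standard normal. Let $\phi$ be the characteristic function of $\zeta$ for one observation. We first show that

$$1-|\phi(\omega)|=\tilde\Omega(1)\quad\text{whenever}\quad|\omega|=\tilde\Omega(1). \tag{12}$$

The function $g(x)=\omega\cdot\zeta(s(x)-\bar s_y)$ is $\tilde O(|\omega|)$-Lipschitz on a fixed compact convex neighborhood of the points $x_l,x_l'$. By Eq. (8), its range on one of the segments $[x_l,x'_l]$ contains an interval of length $L=\tilde\Omega(|\omega|)$. The same holds on all parallel segments within some distance $\tilde\Omega(1)$.

For any $\theta$, at least half of such an interval lies at distance at least $\min\{L,1\}/8$ from $\theta+2\pi\mathbb Z$. By the Lipschitz bound, its preimage on the segment has length $\tilde\Omega(1)$. Integrating over the parallel segments gives $\mathbb E_y[1-\cos(g-\theta)]=\tilde\Omega(1)$. Minimizing over $\theta$ proves Eq. (12).

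Let $\mu_3=\mathbb E_y|\zeta|^3=\tilde O(1)$. For $|\omega|\le\sqrt m/(4\mu_3)$ we have (Petrov, 1975, Ch. V, Lemma 1)

$$\big|\phi(\omega/\sqrt m)^m-e^{-|\omega|^2/2}\big|\le16\mu_3m^{-1/2}|\omega|^3e^{-|\omega|^2/3}.$$

For larger $\omega$, Eq. (12) bounds $|\phi(\omega/\sqrt m)|^m$ by $e^{-\tilde\Omega(m)}$, while the characteristic function of $m^{-k}G$ has integral $O(m^{kn})$. By Fourier inversion, the density of $Z'$ is uniformly within $\tilde O(m^{-1/2})$ of the standard normal density. Integrating over $|z|\le\log m$, and using the normal tail outside, bounds the total variation. ∎

#### The lower bound

We may take $T$ to be finite-valued. Indeed, a fine enough quantization of $T$ nearly preserves $I(T;Y)$ and does not increase the rate. By Eq. (5), we may also assume that the loss is $O(\log m/\beta)$, since otherwise the bound is immediate. It then suffices to show, uniformly over very good $y$, that

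$$I(X;T|Y=y)+\beta\,\mathbb E_y\mathrm{D_{KL}}[\Pi_X\|\Pi_T]\ge H(M|Y=y)+\Psi(y)-o(1). \tag{13}$$

Condition on $Y=y$ from now on. We may assume that the left side is $O(\log m)$. By the inequalities of Markov and Chebyshev, $X$ is then close to $\Pi_T$ with probability $1-O(\log m/\lambda)$.

By Lemma 1(c) and Lemma 3(a), all samples close to a given distribution have the same value of $M$. As $M$ takes $m^{O(1)}$ values, Fano's inequality gives $H(M|T)=o(1)$. Generate $Z^*$ by Lemma 4, independently of $T$ given $X$. Since $Z^*$ is independent of $M$,

$$I(X;T)=I(M;T)+I(X;T|M)\ge H(M)+I(Z^*;T)-o(1). \tag{14}$$

For each value of $T$, apply Lemma 1(b) with $Q=\Pi_T$, and write $\mathcal E_T(z)=\mathcal E_K(z-z_Q)$ for the resulting function. If no sample is close to $Q$, take $K=\mathrm{Id}$ and $z_Q=0$.

We use the dual certificate of Gaussian rate-distortion theory (Berger, 1971). Let $\alpha(z)=\prod_i\alpha_i(z_i)$, where

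$$\alpha_i(z)=\sqrt{t_i}\,e^{z^2/2}\ \text{ if } t_i>1,\qquad \alpha_i(z)=e^{t_iz^2/2}\ \text{ otherwise}.$$

For a standard normal $G$ and any $c'\in\mathbb R$, direct integration gives

$$\mathbb E\log\alpha_i(G)=\psi(t_i),\qquad \mathbb E\big[\alpha_i(G)e^{-t_i(G-c')^2/2}\big]\le1 .$$

Let $\varphi$ be the standard normal density on $\mathbb R^n$. On $|z|\le\log m$ we have $(\alpha\varphi)(z)=(1+\text{small})(\alpha\varphi)(Kz)$. Also $\det K=1$. Changing variables to $Kz$ shows that

$$g(z,T)=\log\big(\mathbf 1_{|z|\le\log m}\,\alpha(z)e^{-\mathcal E_T(z)}+1/m\big)$$

satisfies $\int e^{g(z,T)}\varphi(z)\,dz\le1+o(1)$ for every value of $T$. By the Donsker–Varadhan inequality, $I(Z^*;T)\ge\mathbb E\,g(Z^*,T)-o(1)$.

With probability $1-O(\log m/\lambda)$, the sample is close to $\Pi_T$, the coupling succeeds, and $|Z^*|\le\log m$. On this event $\mathcal E_T(Z)\le\lambda+1$, so $\mathcal E_T(Z^*)-\mathcal E_T(Z)$ is small. Lemma 1(b) then gives

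$$g(Z^*,T)\ge\log\alpha(Z^*)-\beta\,\mathrm{D_{KL}}[\Pi_X\|\Pi_T]-\text{small}.$$

Off this event we use $g\ge-\log m$ and $0\le\log\alpha(z)\le C\log m+|z|^2$. Taking expectations,

$$I(Z^*;T)\ge\Psi(y)-\beta\,\mathbb E\,\mathrm{D_{KL}}[\Pi_X\|\Pi_T]-o(1).$$

Together with Eq. (14), this proves Eq. (13).

#### The upper bound

**The encoder.** Partition $\mathbb R^d$ into cubes of side $\lambda^5/\sqrt m$. Let $y_*$ be the center of the cube containing $Y$. Let $\tilde y$ be the center of the cube containing a maximum likelihood estimate. By Eq. (6), the estimate is within $C\lambda^2/\sqrt m$ of $Y$ with probability $1-O(\lambda^{-4})$. Hence $\Pr(\tilde y\ne y_*)=O(\lambda^{-3})$.

The encoder forms the coordinates above at the point $\tilde y$. It takes its *main branch* if $\tilde y$ is good, the sample is typical at $\tilde y$, and $|Z_i|\le\lambda$ whenever $o_i\ge2$. It then outputs $T=(\tilde y,M,\tilde Z)$, where

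$$\tilde Z=Z+K_X^{-1}e,\qquad e_i=(\theta_i-1)Z_i+\sqrt{\theta_i/t_i}\;G_i,\qquad\theta_i=(1-1/t_i)_+ , \tag{15}$$

and the $G_i$ are independent standard normals. The decoder uses $Q_{M,\tilde Z}$.

Otherwise the encoder takes a *fallback branch*, and outputs an approximation $\tilde f$ of $f_N$ with uniform error $1/(m\beta)$. The decoder proportional to $\pi e^{\tilde f}$ loses at most $2/(m\beta)$. To obtain $\tilde f$, cover $\mathcal Y$ by finitely many small polydiscs, truncate the Taylor series on each, and round the coefficients. This gives a prefix code of length $O(\log^{d+1}(m+\|N\|))$.

The point $y_*$ is good with probability $1-O(1/\lambda)$. When it is, form $Z$ at $y_*$ and let $\mu_i=\mathbb E[Z_i|Y]$. By Eq. (7), $\mu_i=\tilde O(1)$ and $\mathrm{Var}(Z_i|Y)=1+\text{small}$. If $o_i\ge2$, then $\zeta_i$ is uncorrelated with the score at $y_*$. In that case Eq. (7) gives $\mu_i=\tilde O(\sqrt m\,|Y-y_*|^2)$, which is small.

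Let $\mathcal G$ be the event that the main branch is taken and $\tilde y=y_*$. By these estimates and Chebyshev's inequality, $\Pr(\mathcal G)=1-O(1/\lambda)$.

**The loss.** On the main branch, apply Lemma 1(a). The event $|G|>\log m$ is negligible by the $O(m)$ bound there. So the conditional expectation of $\beta\,\mathrm{D_{KL}}[\Pi_X\|Q_{M,\tilde Z}]$ given $X$ is at most

$$\tfrac12\sum_it_i\,\mathbb E[e_i^2|X]+\text{small}=\tfrac12\sum_i\big(\min\{t_i,1/t_i\}Z_i^2+\theta_i\big)+\text{small}.$$

For $o_i=1$ the term $Z_i^2/t_i$ is small. The whole sum is therefore $O(\lambda^2)$, and the event $\tilde y\ne y_*$ contributes $o(1)$. For $o_i\ge2$, the coordinates at $y_*$ satisfy $\mathbb E[Z_i^2|Y]=1+\text{small}$. Since $\min\{t,1/t\}+(1-1/t)_+=\min\{1,t\}$, and the nonzero eigenvalues at $y_*$ and at $Y$ have ratios $1+\text{small}$,

$$\beta\,I(X;Y|T)\le\tfrac12\,\mathbb E\sum_i\min\{1,t_i(Y)\}+o(1). \tag{16}$$

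**The rate.** Call $i$ *active* if $t_i>1$. For large $m$, every $i$ with $o_i<k$ is active and has $\theta_i\ge\frac12$. By the form of $K_X$,

$$\tilde Z_i=\theta_iZ_i+\sqrt{\theta_i/t_i}\,G_i+\epsilon_i ,$$

where $\mathbb E[\epsilon_i^2|X]$ is small, and $\epsilon_i=0$ if $o_i=k$. In particular, inactive coordinates are exactly zero. Given $X$, the active coordinates are Gaussian. Their covariance has determinant $\prod\theta_i/t_i$, because $K_X^{-1}$ is triangular with unit diagonal.

For any reference laws $\nu_y$, we have $I(X;T|Y)\le\mathbb E\,\mathrm{D_{KL}}[P_{T|X}\|\nu_Y]$. We take $\nu_Y$ to be a mixture of three laws, with weights $1-2/m$, $1/m$ and $1/m$:

1. The center is $y_*$, $M$ has its law given $Y$, and the active coordinates are independent $\mathcal N(\theta_i\mu_i,\theta_i)$.
2. The center is uniform over good centers, $M$ is uniform, and the active coordinates are independent $\mathcal N(0,m\theta_i)$.
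3. The output follows the law associated with the fallback code.

On $\mathcal G$, the first component bounds the divergence by

$$-\log\Pr(M|Y)+\tfrac12\sum_{i\text{ active}}\Big(\log t_i+\theta_i\big((Z_i-\mu_i)^2-1\big)\Big)+o(1).$$

The terms involving $\theta_i$ contribute at most $o(1)$ in expectation, since $\mathrm{Var}(Z_i|Y)\to1$ and $\Pr(\mathcal G)\to1$.

On the rest of the main branch, the second component bounds the divergence by $O(\log m)$, so the contribution is $o(1)$. On the fallback branch, the third component and the Cauchy–Schwarz inequality give a contribution $O(\lambda^{-1/2}\log^{d+1}m)=o(1)$. Therefore

$$I(X;T|Y)\le H(M|Y)+\tfrac12\,\mathbb E\sum_i\log^+t_i(Y)+o(1). \tag{17}$$

Since $\psi(t)=\frac12\min\{1,t\}+\frac12\log^+t$, Eqs. (5), (16) and (17) give the upper bound in Eq. (3). ∎

### 5.3 Proof of Thm. 3

Let $T$ be optimal at $\beta$, and fix $\epsilon\in(0,1/2)$. Using the same $T$ at $(1\pm\epsilon)\beta$ gives

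$$F_m((1\pm\epsilon)\beta)\le F_m(\beta)\pm\epsilon\beta\,I(X;Y|T)+o(1).$$

Thm. 2 applies at all three values, with the same $b$. The derivative of $\psi(t)$ with respect to $\log t$ is $\frac12\min\{1,t\}$, which is Lipschitz in $\log t$. The two inequalities therefore give

$$\beta\,I(X;Y|T)=\tfrac12\,\mathbb E\sum_i\min\{1,t_i(Y)\}+O(\epsilon)+o(1).$$

Letting $\epsilon\to0$ gives the loss. Subtracting it from Eq. (3) gives the rate. ∎

### 5.4 Proof of Thm. 4

For the first statement, choose $\beta=m^{b+o(1)}$ with $\beta I(X;Y|T)\le1$. Replace $T$ by a finite quantization with $\beta I(X;Y|T)\le2$. This can only increase $H(M_b|T)$.

With probability $1-O(1/\lambda)$, the point $Y$ is very good, and $X$ is typical at $Y$ and close to $\Pi_T$. By Lemma 1(c) and Lemma 3(a), the pair $(T,Y)$ then determines $M_b$. Fano's inequality gives $H(M_b|T,Y)=o(1)$. Hence

$$H(M_b|T)\le H(M_b|T,Y)+I(X;Y|T)=o(1).$$

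For the second statement, the choice $T=M_\infty$ shows that $F_m(\beta)\le H(M_\infty)=O(\log m)$. So an optimal sequence has loss at most $m^{-b+o(1)}$. By Thm. 1 we have $M_b=M_\infty$, and the first statement gives $H(M_\infty|T)\to0$. Moreover,

$$H(M_\infty)-H(M_\infty|T)+I(X;T|M_\infty)=I(X;T)\le H(M_\infty)+o(1),$$

so $I(X;T|M_\infty)\to0$.

For the third statement, let $r=\dim(V/U_\infty)$. By continuity, $U_\infty$ minimizes $\Phi_{b^*}$, with value $r$. As $b^*$ is critical, there is another minimizer $W$. It is not contained in $U_\infty$, so $\Phi_b(W)$ is strictly increasing in $b$. Choose a noncritical $b'\in(b,b^*)$. Then $\Phi_{b'}(U_{b'})<r$.

Take an optimal sequence at $\beta=m^{b'}$. By Thm. 3, its loss is $O(m^{-b'})$. For almost every $y$, the bounded operator $\mathsf C_j(y)$ has rank $h_{U_{b'}}(j)-h_{U_{b'}}(j-1)$. So the same theorem gives

$$I(X;T)\le I(X;Y)+\tfrac12\Phi_{b'}(U_{b'})\log m+O(1).$$

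By sufficiency, $H(M_\infty)=I(X;Y)+H(M_\infty|Y)=I(X;Y)+\frac r2\log m+O(1)$. Comparing the two expressions completes the proof. ∎

## 6 Discussion

We have identified the hierarchy of approximate minimal sufficient statistics for regular parametric families. At each level, an optimal statistic keeps the integers $M_b$ and passes the remaining likelihood derivatives through the channel of Eq. (15). Curvature determines when a derivative becomes worth sending. On a finite alphabet, the count lattice determines when exact storage becomes cheaper than approximation, and from then on exact storage is unavoidable.

The analysis keeps the family fixed as $m$ grows, and it assumes analyticity and $b>0$. It does not cover countably infinite alphabets, or finite models that are not tame. For the latter, we expect the answer to depend on how well $U_b$ can be approximated by rational subspaces. At a critical exponent, monotonicity in $\beta$ determines $F_m$ up to $o(\log m)$. The lattice spacing there is comparable to the resolution of the encoder, and finding the constant term remains open.
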